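# A Universal Approximation Rate for the KKT Residual of Analytic Parametric Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how small the KKT residual of a parametric optimization problem can be made, uniformly on a $d$-dimensional parameter cube, when the primal and dual variables are linear combinations of $K$ Gaussian radial basis functions centered on a uniform grid. For real analytic data we prove a dichotomy. Either no uniformly bounded sequence of continuous functions drives the residual to zero, or there are weights with residual $O(K^{-1/d}\log^2K)$. No constraint qualification, second-order condition, uniqueness or continuity of solutions is assumed. The second alternative holds for every analytic convex problem that has, for each parameter, a KKT point in a fixed ball. For these basis functions the rate is sharp up to one logarithmic factor, and in the worst case no linear space of dimension $K$ gives a better exponent. The proof rests on a quantitative approximate selection theorem for set-valued maps with compact subanalytic graph.

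**Keywords** Parametric optimization · Radial basis functions · KKT residual · Approximate selections · Subanalytic sets

**Mathematics Subject Classification** 90C31 · 41A25 · 65D12 · 32B20

## 1 Introduction

This paper is concerned with approximating the primal and dual solutions of a finite dimensional optimization problem as functions of $d$ parameters. De Marchi, Dreves, Gerdts, Gottschalk and Rogovs [7] proposed to insert a linear combination of $K$ radial basis functions into the Fischer–Burmeister reformulation of the KKT conditions and to minimize the residual. They gave conditions under which the result is exact at up to $K$ test parameters, and suggested adding parameters wherever the residual remains large. This leaves open whether the residual can be made small on the whole parameter set, and how large $K$ must be. The question is delicate because solutions and multipliers can jump, as the multipliers do in the first numerical example of [7].

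There are two established routes to such an estimate. The first is to prove regularity of a solution map, using constraint qualifications and second-order conditions [4], and then to approximate this map. For basis expansions of solution paths, see [8]. The resulting rate deteriorates with the regularity of the solution, and no uniform estimate survives a jump. Related work treats piecewise linear policies [1], covering numbers of definable solution functions [13], and the storage of solutions of convex problems [17]. Discontinuous functions are approximated in $L^1$ by semialgebraic functions in [16].

The second route is to approximate the graph of the solution map. Cellina's theorem [5] provides continuous functions close to the graph of an upper semicontinuous map with convex values, but it gives no rate. Sendov [19] showed that polynomials of degree $n$ approximate the completed graph of any bounded scalar function on an interval with error $O(\log n/n)$. This cannot be applied componentwise to a KKT system, because during a jump all components must move together along a possibly curved set of KKT points. The quantitative semialgebraic choices of [14] are not required to be continuous.

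We follow the second route and determine the rate up to a logarithm. Suppose that the data are real analytic and that some uniformly bounded sequence of continuous functions drives the residual uniformly to zero on the parameter cube. We prove that $K$ Gaussians on a uniform grid then achieve the residual

$$O\big(K^{-1/d}\log^2K\big).$$

The constant depends on the problem, but the exponents do not. In particular, they are independent of the number of variables and of the exponents in Hölderian error bounds. The hypothesis is clearly necessary for convergence with bounded approximations. It holds for convex problems with a KKT point in a fixed ball for every parameter. A linear program with one variable already forces the residual $\Omega(K^{-1/d}\log K)$. We are not aware of an earlier uniform rate in this generality.

The main step is a parametrization theorem for subanalytic functions. Parametrizations with controlled derivatives go back to Yomdin and Gromov [11], and uniform subanalytic versions are given in [3, 6]. They cover a set by separate charts. Here we need one continuous map that has a well-behaved approximate inverse. We construct it from the preparation theorem [15, 18] and Valette's regular systems of hypersurfaces [23]. We also use the logistic substitution familiar from sinc approximation [21].

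Section 2 describes the problem. In Sect. 3 we construct analytic approximate selections, and in Sect. 4 we derive the error estimate. Lower bounds are proved in Sect. 5, and Sect. 6 lists remaining questions.

## 2 Problem Setting

Let $P=[0,1]^d$. Other boxes reduce to this one by rescaling the parameters. For $p\in P$ consider

$$\min_x f(x,p)\quad\text{s.t.}\quad h(x,p)=0,\quad g(x,p)\le0,\tag{1}$$

with $x\in\mathbb R^{n_x}$, $n_g$ inequalities and $n_h$ equations. Put $m=n_x+n_g+n_h$ and $z=(x,\lambda,\mu)\in\mathbb R^m$. With $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$, the KKT points of (1) are the zeros of

$$F(z,p)=\begin{pmatrix}\nabla_xf(x,p)+\nabla_xg(x,p)\lambda+\nabla_xh(x,p)\mu\\ h(x,p)\\ \big(\varphi(-g_i(x,p),\lambda_i)\big)_{i=1}^{n_g}\end{pmatrix}.$$

As in the error analysis of [7], we work with analytic data.

**Assumption 1** The functions $f,g,h$ are real analytic on a neighborhood of $\mathbb R^{n_x}\times P$.

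We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Fix a shape parameter $c\neq0$ and define

$$\mathcal G_n=\operatorname{span}\big\{p\mapsto\exp(-c^2\|p-j/n\|^2)\;:\;j\in\{0,\dots,n\}^d\big\},\qquad K=(n+1)^d.$$

For test parameters $p_1,\dots,p_N\in P$, the least-squares problem of [7] is, up to normalization,

$$\min_{\tilde z\in\mathcal G_n^m}\ \frac1N\sum_{i=1}^N\|F(\tilde z(p_i),p_i)\|^2.\tag{2}$$

We estimate the uniform residual

$$\operatorname{res}(\tilde z)=\max_{p\in P}\|F(\tilde z(p),p)\|$$

and the distance of the graph of $\tilde z$ to the compact set

$$\Gamma_R=\{(p,z)\in P\times\mathbb R^m:\ F(z,p)=0,\ \|z\|\le R\}.$$

**Definition 2.1** Problem (1) is *approximable with bound $R$* if the infimum of $\operatorname{res}(\tilde z)$ over all continuous $\tilde z:P\to\mathbb R^m$ with $\|\tilde z\|\le R$ on $P$ is zero.

The first example explains the choice of error measures, and the second shows that approximability can fail.

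**Example 2.1** For an analytic function $a$ consider

$$\min_x\ a(p)\,x\quad\text{s.t.}\quad -x\le0,\quad x-1\le0.\tag{3}$$

The solution jumps between $0$ and $1$ where $a$ changes sign, so continuous functions cannot approximate it uniformly. Moreover, $z=(\frac12,0,0)$ has residual $|a(p)|$, while its distance to the KKT point is at least $\frac12$ whenever $a(p)\ne0$. Hence the constants in a Hölderian error bound cannot in general be chosen independently of $p$, contrary to the statement of [7, Lemma 4.2]. We use no such bound. ◇

**Example 2.2** Minimize $-x^2/2-ax$ subject to $-1\le x\le1$, where $a=4p-2$ and $d=1$. The KKT points have $x=-1$ with $a\le1$, or $x=1$ with $a\ge-1$, or $x=-a$ with $|a|\le1$. A continuous function whose graph is close to this set passes from about $-1$ to about $1$ as $a$ increases. It must therefore take the value $-\frac12$ near $a=\frac12$, and afterwards the value $\frac12$ near $a=-\frac12$. This is impossible, so the problem is not approximable with any bound. ◇

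## 3 Analytic Selections

In this section we turn continuous approximate selections into analytic ones, with a controlled strip of analyticity. A compact set $\Gamma\subset P\times\mathbb R^m$ *admits approximate selections* if for every $\varepsilon>0$ there is a continuous $z:P\to\mathbb R^m$ with $\operatorname{dist}((p,z(p)),\Gamma)\le\varepsilon$ on $P$.

We call a set or map *definable* if it is globally subanalytic [10, 24]. This class contains polynomials and restrictions of analytic functions to compact boxes. It is closed under first-order definitions over the reals, so it contains $\Gamma_R$. We use the triangulation theorem and Hardt's triviality theorem [9, Chaps. 8, 9]. We also use that a positive definable function of $\varepsilon>0$ is bounded below by a power of $\varepsilon$ near zero [10].

A *definable family* is a family of sets or maps that is definable jointly with its index $\varepsilon\in(0,\varepsilon_0)$. We decrease $\varepsilon_0$ when necessary and often suppress the index. The letter $C\ge1$ denotes constants that are independent of the index and may change from line to line.

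We first show that approximate selections can be chosen definably in the tolerance.

**Lemma 3.1** *Let $\Gamma\subset P\times\mathbb R^m$ be compact and definable, and let it admit approximate selections. Then there is a uniformly bounded definable family of continuous maps $\bar z_\varepsilon:P\to\mathbb R^m$ with $\operatorname{dist}((p,\bar z_\varepsilon(p)),\Gamma)\le\varepsilon$ on $P$.*

*Proof* The projection $\pi:\Gamma\to P$ is onto. Triangulate $P$ so that $\pi$ is definably trivial over every open simplex. Let $P_j$ be the $j$-skeleton, with $P_{-1}=\emptyset$, and put $\Gamma^j=\pi^{-1}(P_j)$. Triangulate $\Gamma$ so that all $\Gamma^j$ are subcomplexes. In this proof we identify points with their vectors of barycentric coordinates, indexed by the vertices $v$.

It suffices to find a definable family of continuous maps $s_\eta:P\to\Gamma$ with $\pi\circ s_\eta\to\mathrm{id}$ uniformly as $\eta\to0$. The assertion then follows by taking the $z$-component and changing the index definably.

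Put $\delta=1/(2d+2)$. For $j=d,d-1,\dots,-1$ we construct a definable family of continuous maps $s:P\to\Gamma$ and a positive definable function $\omega=\omega(\eta)\to0$ such that $q=\pi(s(p))$ satisfies

$$q_v\ge\delta p_v-\omega\ \text{ for all }v,\qquad\text{and}\qquad\big(q\in P_j\ \text{ or }\ |q-p|\le\omega\big).\tag{4}$$

The case $j=-1$ proves the lemma.

By triangulation, $\Gamma$ is a definable retract of a neighborhood. Replace a sufficiently accurate approximate selection by a nearby polynomial and retract its graph. This gives a definable continuous map $s^*:P\to\Gamma$ with $|\pi(s^*(p))-p|\le\delta$. Define $e_\eta:P\to P$ by

$$e_\eta(p)_v=\frac{\min\{1,p_v/\eta\}}{\sum_u\min\{1,p_u/\eta\}}.$$

The denominator is at most $d+1$, so $p_v\ge\eta$ implies $e_\eta(p)_v\ge2\delta$. Thus $s=s^*\circ e_\eta$ satisfies (4) for $j=d$ with $\omega=\eta$.

Suppose that (4) holds for some $j\ge0$. Let $\bar p$ be the vector $(\min\{p_v,q_v/\delta\})_v$, normalized to have sum one. For small $\eta$, (4) shows that $\bar p$ is well defined and satisfies

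$$|\bar p-p|\le C\omega,\qquad \bar p_v\le2q_v/\delta.$$

In particular, $\bar p$ lies in the smallest closed simplex containing $q$. Let $q_{[j+1]}$ be the $(j+1)$-th largest coordinate of $q$, and let $\chi(t)=\min\{1,\max\{0,t-1\}\}$. Define

$$\theta=(1-\eta)\,\chi\Big(\frac{q_{[j+1]}}{\eta}\Big)\,\chi\Big(\frac{|q-p|}{2\omega}\Big),\qquad q'=q+\theta(\bar p-q).$$

Consider the closed set of $p$ with $q_{[j+1]}\ge\eta$ and $|q-p|\ge2\omega$. On this set, $q$ and $q'$ lie in the same open $j$-simplex, and this simplex is locally constant in $p$. Using the trivialization over it, let $s'(p)$ be the point above $q'$ with the same fiber coordinate as $s(p)$. Elsewhere put $s'(p)=s(p)$. Since $\theta$ vanishes on the closure of the complement, $s'$ is continuous and $\pi(s'(p))=q'$ everywhere.

We have $q'_v\ge\delta p_v-C\omega$ for all $v$. If $|q-p|\le4\omega$ or $q_{[j+1]}\ge2\eta$, then $|q'-p|\le C(\omega+\eta)$. In the remaining case $s'(p)$ belongs to

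$$\{\gamma\in\Gamma^j:\ (\pi\gamma)_{[j+1]}\le4\eta/\delta\}.\tag{5}$$

These compact sets decrease to $\Gamma^{j-1}$ as $\eta\to0$. For $j=0$ they are eventually empty, and we are done.

For $j\ge1$ they lie within a definable distance $\rho(\eta)\to0$ of $\Gamma^{j-1}$, measured in the maximum norm of the barycentric coordinates of $\Gamma$. Let $r_\rho(\gamma)$ be the normalization of $(\max\{\gamma_v-\rho,0\})_v$. Then $r_\rho:\Gamma\to\Gamma$ is continuous and tends uniformly to the identity. If $|\gamma-\gamma'|\le\rho$, the support of $r_\rho(\gamma)$ is contained in that of $\gamma'$. Hence $r_\rho$ maps the set (5) into $\Gamma^{j-1}$. It follows that $r_\rho\circ s'$ satisfies (4) for $j-1$, with a new function $\omega$. □

The maps $\bar z_\varepsilon$ may vary on scales far smaller than $\varepsilon$. To remove these scales we need estimates in the complex domain. For $X\subset\mathbb R^k$, let $X[r]$ be the set of $\zeta\in\mathbb C^k$ with $|\zeta-x|<r$ for some $x\in X$. The next lemma is a form of the theorems of Bernstein and Siciak on separate analyticity [2, 20]. We include the proof because we need uniform constants.

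**Lemma 3.2** *Let $X\subset\mathbb R^k$ be a compact cube, $I\subset J$ compact intervals of positive length, and $r>0$.*

*(a) Suppose that the restriction of $u:X\to\mathbb R$ to each maximal axis-parallel segment extends holomorphically to the complex $r$-neighborhood of that segment, with bound $M$. Then $u$ extends holomorphically to $X[r']$ with bound $CM$.*

*(b) Let $u:X\times J\to\mathbb R$. Suppose that $u(x,\cdot)$ extends holomorphically to $J[r]$ for each $x\in X$, and $u(\cdot,y)$ to $X[r]$ for each $y\in I$, all with bound $M$. Then $u$ extends holomorphically to $(X\times J)[r']$ with bound $CM$.*

*Here $r'>0$ and $C$ depend only on $k$, $r$ and the side lengths of $X,I,J$.*

*Proof* The Chebyshev coefficients of a bounded holomorphic function on a complex neighborhood of a cube decay geometrically. Conversely, a Chebyshev series with geometrically decaying coefficients converges on such a neighborhood. Both statements are quantitative.

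In (a), $u$ is uniformly Lipschitz in each variable and hence continuous. Its coefficient of multi-index $\alpha$ is bounded by $2^kM\varrho^{-\max_i\alpha_i}\le2^kM\varrho^{-\|\alpha\|_1/k}$ for some $\varrho>1$. This proves (a).

In (b), Vitali's theorem shows that $u$ is continuous on $X\times J[r]$. Its Chebyshev coefficients $u_\alpha(y)$ with respect to $x$ are holomorphic on $J[r]$ and bounded by $2^kM$. On $I$ they are bounded by $2^kM\varrho^{-\|\alpha\|_1}$. The two-constants theorem gives $|u_\alpha|\le2^kM\varrho^{-\vartheta\|\alpha\|_1}$ on $J[r/2]$, where $\vartheta>0$ depends only on $r$ and the lengths of $I$ and $J$. Summing the series proves (b). □

We call a real function $u$ *$C$-regular at $a$ with radius $r$* if its restriction to the real cube $|y-a|<r$ extends holomorphically to the polydisc $|\zeta-a|<r$ with bound $C|u(a)|$. The Schwarz lemma then gives

$$|u(\zeta)-u(a)|\le2C\,|u(a)|\,|\zeta-a|/r.\tag{6}$$

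If $u$ has this property at every point of a segment of length $l$, then $|u|$ changes along the segment by a factor of at most $e^{2Cl/r}$. We refer to this as the Harnack inequality. Extensions centered at different real points agree where they overlap.

A family of functions on $\mathbb R^k$ is *uniformly regular* if, for one constant $C$, all its members are $C$-regular at all points with radius $1/C$. We will use

$$\ell(y)=\frac1{1+e^{-y}},\qquad\langle t\rangle=\min\{|t|,|1-t|\},$$

and apply $\ell$ to vectors componentwise. For real $y$ and complex $\zeta$ with $|\zeta-y|\le1$ we have

$$|\ell(\zeta)-\ell(y)|\le C\langle\ell(y)\rangle\,|\zeta-y|.\tag{7}$$

We rely on two results from subanalytic geometry.

**Preparation theorem** ([15, 18]; see also [24, Theorem 1.8.2]) *Let $u:\mathbb R^k\times\mathbb R\to\mathbb R$ be definable. There is a finite definable partition of $\mathbb R^k$ with the following property. Over each part $B$, the graphs of finitely many definable functions $\alpha_1<\alpha_2<\cdots$ cut $B\times\mathbb R$ into bands, open in $t$, on each of which*

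$$u(w,t)=a(w)\,|t-\theta(w)|^{q}\;U\big(b_1(w)|t-\theta(w)|^{q_1},\dots,b_s(w)|t-\theta(w)|^{q_s}\big).\tag{8}$$

*Here $a,\theta,b_i$ are definable, $t\ne\theta(w)$ on the band, and the exponents are rational. The argument of $U$ ranges in a compact set, near which $U$ is real analytic and has no zeros.*

Formula (8) has the following *stability property*. If the values of $a$, $b_i$ and $|t-\theta|$ are replaced by complex numbers at relative distance at most $1/C$, the right-hand side depends holomorphically on them and is bounded by $C|u(w,t)|$. For a definable family we include $\varepsilon$ among the variables $w$, so that $C$ is independent of $\varepsilon$.

**Regular systems of hypersurfaces** (Valette [23]) *Let $Z_\varepsilon\subset\mathbb R^d$ be a definable family of sets with empty interior. For small $\varepsilon$ there are fixed unit vectors $e_0,\dots,e_{k-1}$ and definable families $H_0,\dots,H_k$, whose union contains $Z_\varepsilon$, such that:*

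- *$H_i$ and $H_{i+1}$ are the graphs, in direction $e_i$, of $C$-Lipschitz functions $\xi_i\le\xi_i'$ on $e_i^\perp$;*
- *for $0<i<k$, the region below $H_i$ in direction $e_{i-1}$ equals the region below $H_i$ in direction $e_i$.*

In [23] this is stated on each part of a finite definable partition of the index set. We use the part that contains an interval $(0,\varepsilon_0)$.

**Lemma 3.3** *For every definable family $u:\mathbb R^d\to\mathbb R$ there is a definable family of nonempty closed sets $Z$ with empty interior such that $u$ is $C$-regular at every $p\notin Z$ with radius $\operatorname{dist}(p,Z)/C$.*

*Proof* Prepare $u$ with respect to each of the $d$ coordinates. For each $\varepsilon$, let $Z$ be the closure of the union of all graphs that bound the bands. This set has dimension less than $d$. In (8) we have $|t-\theta|\ge\operatorname{dist}(p,Z)$, because $\theta$ lies outside the band. By the stability property, the assertion holds in each variable separately.

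Now take the cube with center $p$ and Euclidean diameter $\operatorname{dist}(p,Z)$. The Harnack inequality along coordinate lines gives $|u|\le C|u(p)|$ on this cube. Rescale it to unit size and apply Lemma 3.2(a). □

We can now prove the parametrization theorem. For a finite nonempty set $S$, let $\operatorname{box}S$ be the smallest axis-parallel box containing $S$. Property (ii) below will allow us to average preimages.

**Theorem 3.1** *Let $Q\subset\mathbb R^d$ be a definable family of bounded sets, and let $\mathcal U$ be a finite set of definable families of functions $\mathbb R^d\to\mathbb R$. There are a fixed box $D=\prod_{j=1}^d[0,k_j]$, with positive integers $k_j$, and a definable family of continuous maps $\Phi:D\to\mathbb R^d$ such that, for small $\varepsilon$:*

*(i) $Q\subset\Phi(D)$.*

*(ii) $\operatorname{diam}\Phi(\operatorname{box}S)\le C\operatorname{diam}\Phi(S)$ for every finite nonempty $S\subset D$.*

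*(iii) For each $u\in\mathcal U$ and each $\nu\in\mathbb Z^d$ with $\nu+[0,1]^d\subset D$, the functions $y\mapsto u(\Phi(\nu+\ell(y)))$ on $\mathbb R^d$ are uniformly regular.*

*Proof* We use induction on $d$. The case $d=0$ is trivial.

*Step 1: Broken lines.* Let $Z$ be the union of the boundary of $Q$ and the sets given by Lemma 3.3 for all $u\in\mathcal U$. Choose a regular system $H_0,\dots,H_k$ containing $Z$, and identify $e_0^\perp$ with $\mathbb R^{d-1}$. Put $A_0(w)=w+\xi_0(w)e_0$. Define $A_{i+1}$ and $\Delta_i\ge0$ by

$$A_{i+1}(w)=A_i(w)+\Delta_i(w)e_i\in H_{i+1}.$$

The maps $A_i:\mathbb R^{d-1}\to H_i$ are uniformly bi-Lipschitz bijections. For $0\le i<k$ and $0\le t\le1$ set

$$E(w,i+t)=A_i(w)+t\Delta_i(w)e_i,\qquad\Lambda(w,i+t)=\sum_{j<i}\Delta_j(w)+t\Delta_i(w).$$

Thus $E(w,\cdot)$ is a broken line and $\Lambda(w,\cdot)$ is its arc length. Both maps are continuous, and $C$-Lipschitz in $w$. We claim that, for $t,t'\in[0,k]$,

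$$\|w-w'\|+|\Lambda(w,t)-\Lambda(w',t')|\le C\|E(w,t)-E(w',t')\|.\tag{9}$$

Let $W_0\subset\dots\subset W_k$ be the closed regions below the hypersurfaces. Extend each broken line by half-lines in the directions $-e_0$ and $e_{k-1}$, and extend $\Lambda$ as signed arc length. The closed sets

$$W_0,\qquad W_{i+1}\setminus\operatorname{int}W_i\quad(0\le i<k),\qquad\mathbb R^d\setminus\operatorname{int}W_k$$

cover $\mathbb R^d$. On each of them $(w,\Lambda)$ is a $C$-Lipschitz function of the point, obtained by projecting along the relevant direction onto a bounding hypersurface. A point in two of these sets lies on all hypersurfaces between them. The intermediate segments then have length zero, so the two definitions agree. A function that is $C$-Lipschitz on each member of a finite closed cover of $\mathbb R^d$ is $C$-Lipschitz on $\mathbb R^d$. This proves (9).

The sets $\operatorname{int}W_0$ and $\mathbb R^d\setminus W_k$ are connected, unbounded and disjoint from the boundary of $Q$. Hence they do not meet $Q$, and $Q$ lies in the image of $E$. By (9), the set $Q'$ of all $w$ whose broken line meets $Q$ is bounded.

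*Step 2: Regularity along the lines.* The open region between $H_i$ and $H_{i+1}$ does not meet $Z$. Since both hypersurfaces are Lipschitz graphs,

$$\operatorname{dist}(E(w,i+t),Z)\ge\langle t\rangle\Delta_i(w)/C\qquad(0<t<1).$$

For $u\in\mathcal U$ and $0\le i<k$, put $\gamma(w,t)=u(E(w,i+t))$ if $0<t<1$, and $\gamma(w,t)=0$ otherwise. Lemma 3.3 and (7) show that

$$\text{the functions }\eta\mapsto\gamma(w,\ell(\eta))\text{ are uniformly regular, also uniformly in }w.\tag{10}$$

This includes the case $\Delta_i(w)=0$, in which the function is constant.

*Step 3: Definition of $\Phi$.* Prepare each of the finitely many functions $\gamma$ with respect to $t$. Let $\mathcal U'$ consist of the indicator functions of all parts $B$ and of all functions

$$a,\quad b_j,\quad\theta,\quad1-\theta,\quad\alpha_j,\quad1-\alpha_j$$

that occur, extended by zero outside their parts. Apply the induction hypothesis to $Q'$ and $\mathcal U'$, obtaining $\Phi':D'\to\mathbb R^{d-1}$. Define

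$$\Phi(t',t_d)=E(\Phi'(t'),t_d)\qquad\text{on }D=D'\times[0,k].$$

Then (i) holds.

To prove (ii), let $\rho=\operatorname{diam}\Phi(S)$ and let $S'$ be the projection of $S$ to $D'$. By (9) and induction, $\operatorname{diam}\Phi'(\operatorname{box}S')\le C\rho$. Given $t=(t',t_d)\in\operatorname{box}S$, choose $s^\pm\in S$ with $s_d^-\le t_d\le s_d^+$. Let $w$ and $w^\pm$ be the images under $\Phi'$ of the first $d-1$ coordinates of $t$ and $s^\pm$. Then $\|w-w^\pm\|\le C\rho$. Monotonicity of the arc length and (9) give

$$\begin{aligned}\|\Phi(t)-\Phi(s^-)\|&\le\Lambda(w,s_d^+)-\Lambda(w,s_d^-)+C\rho\\&\le|\Lambda(w^+,s_d^+)-\Lambda(w^-,s_d^-)|+C\rho\ \le\ C\rho.\end{aligned}$$

*Step 4: Joint regularity.* For $d=1$, (iii) is (10). For $d>1$, fix a function $\gamma$ and a unit cube of $D'$ with corner $\nu'$, and write

$$w(y)=\Phi'(\nu'+\ell(y)),\qquad\hat u(y,\eta)=\gamma(w(y),\ell(\eta)).$$

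The indicator functions in $\mathcal U'$ become analytic, and hence constant, after composition with $w$. Therefore, for each $\varepsilon$, the image of $w$ lies in a single part $B$.

Fix a real point $(y_0,\eta_0)$. Let $\Sigma$ be the list of all functions $\alpha_j\circ w$ and $\theta\circ w$ belonging to $B$. Its length is bounded by a fixed number $b$. For $s\in\Sigma$, both $s$ and $1-s$ are uniformly regular. By (6),

$$|s(y)-s(y_0)|\le C\langle s(y_0)\rangle\,|y-y_0|\qquad\text{for complex }y\text{ with }|y-y_0|<1/C.\tag{11}$$

Divide $[\eta_0,\eta_0+1]$ into $b+1$ equal intervals. One of them has in its interior none of the numbers $\ell^{-1}(s(y_0))$ with $s\in\Sigma$ and $0<s(y_0)<1$. Let $I$ be its middle third. For $\eta\in I$ and $s\in\Sigma$ we then have $\ell(\eta)\neq s(y_0)$ and

$$|\ell(\eta)-s(y_0)|\ge\langle s(y_0)\rangle/C.\tag{12}$$

This is immediate if $s(y_0)\notin(0,1)$. Otherwise it holds because $\ell'\ge\langle s(y_0)\rangle/C$ within distance one of $\ell^{-1}(s(y_0))$.

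By (11) and (12), the numbers $\ell(\eta)-s(y)$ change by a relative amount of at most $C\kappa$ on the polydisc $|y-y_0|<\kappa$. By (6), so do the functions $a\circ w$ and $b_j\circ w$. Choose a sufficiently small fixed $\kappa>0$. For fixed $\eta\in I$ and real $y$ in the polydisc, the point $(w(y),\ell(\eta))$ then stays in one band, and the sign of $\ell(\eta)-\theta(w(y))$ is constant. The stability property extends $\hat u(\cdot,\eta)$ holomorphically to the polydisc, with bound

$$C|\hat u(y_0,\eta)|\le C|\hat u(y_0,\eta_0)|.$$

The last inequality follows from (10) and the Harnack inequality.

Let $X$ be the real cube $|y-y_0|\le\kappa/2$ and let $J=[\eta_0-1,\eta_0+1]$. We apply (10) and the Harnack inequality once more, starting from a point of $I$. This shows that $\hat u(y,\cdot)$ extends to $J[1/C]$ with bound $C|\hat u(y_0,\eta_0)|$ for each $y\in X$. Lemma 3.2(b) now gives regularity of $\hat u$ at $(y_0,\eta_0)$. All constants are independent of this point and of $\varepsilon$, which proves (iii). □

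The next result is the quantitative selection theorem.

**Theorem 3.2** *Let $\Gamma\subset P\times\mathbb R^m$ be compact and definable, and let it admit approximate selections. Then for every sufficiently small $\varepsilon>0$ there is a holomorphic map*

$$z_\varepsilon:\Big\{p\in\mathbb C^d:\ |\operatorname{Im}p|<\frac{\varepsilon}{C\log(1/\varepsilon)}\Big\}\to\mathbb C^m$$

*that is bounded by $C$, is real on $\mathbb R^d$, and satisfies*

$$\operatorname{dist}((p,z_\varepsilon(p)),\Gamma)\le C\varepsilon\qquad\text{for all }p\in P.$$

*Proof* Let $\Pi$ be the Euclidean projection onto $P$, and take $\bar z_\varepsilon$ from Lemma 3.1. Apply Theorem 3.1 to $Q=P$ and the components of $\bar z_\varepsilon\circ\Pi$. Put $\Xi=\bar z_\varepsilon\circ\Pi\circ\Phi$.

The maps $\Phi$ and $\Xi$ are uniformly continuous on $D$, and a step size on which they vary by at most $\varepsilon$ can be chosen as a positive definable function of $\varepsilon$. Hence there is a constant $A\ge1$ such that, with $Y=A\log(1/\varepsilon)$,

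$$|t-t'|\le2e^{-Y}\quad\Longrightarrow\quad\|\Phi(t)-\Phi(t')\|+\|\Xi(t)-\Xi(t')\|\le\varepsilon.\tag{13}$$

*Step 1: Joining the unit cubes.* For an integer $k\ge1$, define $\tau:[0,2kY)\to[0,k]$ by

$$\tau(v)=\nu+\ell\big(v-(2\nu+1)Y\big)\qquad\text{for }2\nu Y\le v<2(\nu+1)Y,\quad\nu=0,\dots,k-1.$$

This map is increasing, and every point of $[0,k]$ is within $e^{-Y}$ of its image. For a function $u$ on $[0,k]$ and $v\in\mathbb R$, put

$$(Tu)(v)=\sum_{\nu=0}^{k-1}u\big(\nu+\ell(v-(2\nu+1)Y)\big)-\sum_{\nu=1}^{k-1}u\big(\nu+\ell(-Y)\big).$$

If $v$ belongs to the piece with index $\nu_0$, then term $\nu_0$ of the first sum is $u(\tau(v))$. Pair each term $\nu<\nu_0$ of the first sum with term $\nu+1$ of the second, and each term $\nu>\nu_0$ with term $\nu$. The arguments in each pair differ by at most $2e^{-Y}$. Thus $\|Tu-u\circ\tau\|\le(k-1)\varepsilon$ whenever $u$ varies by at most $\varepsilon$ over such distances. Moreover, $T$ has norm at most $2k-1$ with respect to the supremum norm.

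Apply $T$ in each variable of $\Xi$, with $k=k_j$ in the $j$-th variable, and call the result $G$. Let $V=\prod_j[0,2k_jY)$, and let $\tau:V\to D$ act componentwise. Replacing one variable at a time and using (13), we obtain

$$\|G(v)-\Xi(\tau(v))\|\le C\varepsilon\qquad(v\in V).\tag{14}$$

The map $G$ is a sum of a fixed number of terms $\pm\Xi(\nu+\ell(y))$, in which each $y_j$ is a real constant or a real translate of $v_j$. Since $\Xi$ is uniformly bounded, Theorem 3.1(iii) shows that $G$ is holomorphic and bounded by $C$ on a fixed tube $|\operatorname{Im}v|<\kappa$. In particular, $G$ is $C$-Lipschitz on $\mathbb R^d$.

*Step 2: An approximate inverse.* For each $q\in\varepsilon\mathbb Z^d$, use Theorem 3.1(i) and (13) to choose $v_q\in V$ with

$$\|\Phi(\tau(v_q))-\Pi(q)\|\le\varepsilon.\tag{15}$$

Let $\sigma_0:\mathbb R^d\to V$ be the piecewise multilinear interpolant of these values. Its Lipschitz constant is at most $CY/\varepsilon$. Let $\sigma$ be the convolution of $\sigma_0$ with the centered Gaussian density of standard deviation $\varepsilon/Y$ in each coordinate. Then $\sigma$ is entire and real on $\mathbb R^d$.

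An imaginary shift of maximum norm at most $\varepsilon/Y$ increases the modulus of the density by a factor of at most $e^{d/2}$. Hence the partial derivatives of $\sigma$ are bounded by $CY/\varepsilon$ for $|\operatorname{Im}p|\le\varepsilon/Y$. It follows that $|\operatorname{Im}\sigma(p)|<\kappa$ for $|\operatorname{Im}p|<\varepsilon/(CY)$. Therefore

$$z_\varepsilon=G\circ\sigma$$

is holomorphic and bounded on a tube of the asserted width.

*Step 3: Distance to $\Gamma$.* Fix $p\in P$ and let $S=\{v_q:|q-p|\le2\varepsilon\}$. If $|p'-p|\le\varepsilon$, then $\sigma_0(p')\in\operatorname{box}S$. The Gaussian centered at $p$ has mass at most $2de^{-Y^2/2}$ outside this cube. Since $\operatorname{box}S$ is convex, it contains a point $v$ with

$$\|\sigma(p)-v\|\le CYe^{-Y^2/2}\le\varepsilon.$$

Monotonicity of $\tau$ gives $\tau(v)\in\operatorname{box}\tau(S)$. By (15), the set $\Phi(\tau(S))$ lies within $C\varepsilon$ of $p$. Theorem 3.1(ii) therefore shows that $\bar p=\Pi(\Phi(\tau(v)))$ satisfies $\|\bar p-p\|\le C\varepsilon$. Finally, by (14),

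$$\|z_\varepsilon(p)-\bar z_\varepsilon(\bar p)\|\le\|G(\sigma(p))-G(v)\|+\|G(v)-\Xi(\tau(v))\|\le C\varepsilon.$$

The point $(\bar p,\bar z_\varepsilon(\bar p))$ is within $\varepsilon$ of $\Gamma$, which completes the proof. □

## 4 Error Estimate

We now return to problem (1) and prove the main result. From here on, constants are also independent of $n$.

**Theorem 4.1** *Let Assumption 1 hold, and fix $c\ne0$. If (1) is approximable with bound $R$, then for all sufficiently large $n$ there is $\tilde z_n\in\mathcal G_n^m$ with $\|\tilde z_n\|\le R+1$ on $P$ and*

$$\operatorname{res}(\tilde z_n)+\max_{p\in P}\operatorname{dist}\big((p,\tilde z_n(p)),\Gamma_R\big)\le C\,\frac{\log^2n}{n}.\tag{16}$$

*Consequently, exactly one of the following holds:*

*(A) For every $R$, the uniform residuals of all continuous functions bounded by $R$ have a positive lower bound.*

*(B) There are uniformly bounded $\tilde z_n\in\mathcal G_n^m$ with $\operatorname{res}(\tilde z_n)=O(K^{-1/d}\log^2K)$.*

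*Proof* By compactness, points $(p,z)$ with $\|z\|\le R$ and sufficiently small residual are arbitrarily close to $\Gamma_R$. Thus $\Gamma_R$ admits approximate selections, and Theorem 3.2 provides maps $z_\varepsilon$.

Put $\beta=2c^2/n$ and introduce the variables

$$\xi_i=\frac{e^{\beta p_i}-1}{e^\beta-1}\in[0,1],\qquad p_i=\frac1\beta\log\big(1+(e^\beta-1)\xi_i\big).$$

The Gaussian with center $j/n$ is a constant multiple of $e^{-c^2\|p\|^2}\prod_i(e^{\beta p_i})^{j_i}$. Hence

$$\mathcal G_n=\big\{e^{-c^2\|p\|^2}Q(\xi):\ Q\text{ is a polynomial of degree at most }n\text{ in each variable}\big\}.\tag{17}$$

As $n\to\infty$, the map $\xi_i\mapsto p_i$ tends to the identity, uniformly on compact subsets of $\mathbb C$. For large $n$, the function

$$\xi\mapsto\exp\Big(c^2\sum_ip_i^2\Big)z_\varepsilon(p)$$

is therefore holomorphic and bounded by $C$ on $P[r]$, where $r=\varepsilon/(C\log(1/\varepsilon))$. Truncating its Chebyshev series at degree $n$ in each variable gives an error of at most $Cr^{-d}(1+r)^{-n}$ on $P$.

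Choose $\varepsilon=B\log^2n/n$. Then $r\ge B\log n/(Cn)$. If the constant $B$ is large enough, the truncation error is at most $1/n$ for large $n$. By (17) we obtain $\tilde z_n\in\mathcal G_n^m$ with $\|\tilde z_n-z_\varepsilon\|\le1/n$ on $P$. This proves the distance estimate and the bound $R+1$. The residual estimate follows because $F$ vanishes on $\Gamma_R$ and is Lipschitz on bounded subsets of $\mathbb R^m\times P$. □

For convex problems, alternative (B) requires only the existence of bounded KKT points.

**Corollary 4.1** *Let Assumption 1 hold. Suppose that $f(\cdot,p)$ and all $g_i(\cdot,p)$ are convex, that $h(\cdot,p)$ is affine, and that every $p\in P$ has a KKT point of norm at most $R$. Then (16) holds.*

*Proof* The KKT points for a fixed $p$ are the saddle points of the Lagrangian and form a convex set. Thus $\Gamma_R$ is the graph of an upper semicontinuous map with nonempty compact convex values in the ball of radius $R$. By Cellina's theorem [5], there are continuous maps into this ball whose graphs are arbitrarily close to $\Gamma_R$. Hence (1) is approximable with bound $R$. □

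This covers Example 2.1 and the linear program of [7, Example 5.1]. Theorem 4.1 also applies to every analytic problem, convex or not, that has a continuous branch of KKT points over $P$, however small the Hölder exponent of that branch may be.

Next we record the consequences for the least-squares problem and for the error in the solution itself.

**Corollary 4.2** *Let Assumption 1 hold, let (1) be approximable with bound $R$, and let $n$ be sufficiently large.*

*(a) For every number and choice of test parameters, the infimum in (2) is at most $CK^{-2/d}\log^4K$.*

*(b) Take as test parameters the midpoints of the $n^{3d}$ congruent subcubes of $P$, and add to (2) the constraint $\|\tilde z\|\le R+1$ on $P$. Then the residual of every global minimizer has $L^2(P)$-norm at most $CK^{-1/d}\log^2K$.*

*(c) If the KKT point $z(p)$ is unique for almost every $p$, then the functions from Theorem 4.1 satisfy*

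$$\int_P\|\tilde z_n(p)-z(p)\|\,dp\le CK^{-1/d}\log^2K.$$

*Proof* Part (a) follows by inserting $\tilde z_n$.

In (b), (17) and Markov's inequality show that all admissible functions, and hence their residuals, are $Cn^2$-Lipschitz. The $L^2$-norm of the residual thus differs from its discrete root mean square by at most $C/n$. Since $\tilde z_n$ is admissible, the claim follows.

For (c), let $\varepsilon$ be the right-hand side of (16) and fix a component $i$. Let $s(p)$ be the largest $i$-th component in the fiber of $\Gamma_R$ over $p$. Let $Z_t$ be the union of the boundary of $\{s>t\}$ and the set of parameters whose fiber is not a singleton. These sets are definable jointly in $t$ and have dimension less than $d$. Their $\varepsilon$-neighborhoods therefore have volume at most $C\varepsilon$, uniformly in $t$ [25, Chap. 5].

For $p$ with a unique KKT point, choose $(p',z')\in\Gamma_R$ within $\varepsilon$ of $(p,\tilde z_n(p))$. If $t$ lies strictly between $z_i(p)$ and $z_i'$, then the segment from $p$ to $p'$ meets $Z_t$. Hence

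$$|\tilde z_{n,i}(p)-z_i(p)|\le\varepsilon+\int_{-R}^R\mathbf 1_{\{\operatorname{dist}(p,Z_t)\le\varepsilon\}}\,dt.$$

Integration over $P$ proves (c). □

**Remark 4.1** With a fixed shape parameter the weights can be very large. The same rate is attained with uniformly bounded weights if the shape parameter grows with the grid and centers slightly outside $P$ are allowed.

To see this, let $2r$ be the tube width in Theorem 3.2. Put $L=\log(1/\varepsilon)$ and $b=r/\sqrt{2L}$, and let $\psi_b$ be the centered Gaussian density with standard deviation $b$ in each coordinate. The map

$$a(q)=\int_{|s|\le r}z_\varepsilon(q+\mathrm is)\,\psi_b(s)\,ds$$

is real on $\mathbb R^d$, and holomorphic and bounded by $C$ for $|\operatorname{Im}q|<r$. The value $(a*\psi_b)(p)$ integrates $z_\varepsilon$ against a complex Gaussian that is rotation invariant in each coordinate and has mass at most $d\varepsilon$ outside the polydisc of radius $r$. The mean value property gives $a*\psi_b=z_\varepsilon+O(\varepsilon)$ on $\mathbb R^d$.

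Let $\Delta=r/((d+1)L)$. Poisson summation, with the contours shifted by $r/2$, yields

$$\Big\|\Delta^d\sum_{q\in\Delta\mathbb Z^d}a(q)\psi_b(p-q)-(a*\psi_b)(p)\Big\|\le C\varepsilon^{-d/4}\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-\pi r\|k\|_1/\Delta}\le C\varepsilon.$$

Since $\Delta\le b$, the weights $\Delta^d(2\pi b^2)^{-d/2}a(q)$ are bounded by $C$, and centers farther than $2r$ from $P$ contribute $O(\varepsilon)$ on $P$. The remaining $O((L^2/\varepsilon)^d)$ Gaussians give residual $O(\varepsilon)$. Their shape parameter is $1/((d+1)\Delta\sqrt L)$, which is smaller than the heuristic choice in [7] by a factor of order $\sqrt L$.

## 5 Lower Bounds

In this section we show that the linear program (3) already limits any improvement of Theorem 4.1. Its residual is

$$F=\big(a(p)-\lambda_1+\lambda_2,\ \varphi(x,\lambda_1),\ \varphi(1-x,\lambda_2)\big).$$

We use the inequality $|\min\{s,t\}|\le2|\varphi(s,t)|$, see [22]. If $\|F\|\le\varepsilon$, it gives $-2\varepsilon\le x\le1+2\varepsilon$ and $\lambda_1,\lambda_2\ge-2\varepsilon$. If moreover $a(p)>5\varepsilon$, then $\lambda_1>2\varepsilon$, and if $a(p)<-5\varepsilon$, then $\lambda_2>2\varepsilon$. Therefore

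$$a(p)>5\varepsilon\ \Longrightarrow\ |x|\le2\varepsilon,\qquad a(p)<-5\varepsilon\ \Longrightarrow\ |1-x|\le2\varepsilon.\tag{18}$$

The first bound is the counterpart of the classical lower bound for Hausdorff approximation of a jump [19].

**Theorem 5.1** *Consider (3) with $a(p)=\frac12-p_1$, and fix $c\neq0$. For sufficiently large $n$, every $\tilde z\in\mathcal G_n^3$ satisfies $\operatorname{res}(\tilde z)\ge\log n/(Cn)$.*

*Proof* Suppose that $\operatorname{res}(\tilde z)\le\varepsilon$ with $0<\varepsilon\le1/100$. Fix $p_2=\dots=p_d=0$ and regard the primal component $\tilde x$ as a function of $\xi=\xi_1$. The polynomial in (17) is bounded by $C$ on $[0,1]$.

Let $\xi_0$ correspond to $p_1=\frac12$, so that $\xi_0\to\frac12$, and put $\rho=24\varepsilon$. Bernstein's growth estimate for polynomials gives

$$|\tilde x(\xi)|+|1-\tilde x(\xi)|\le Ce^{Cn\varepsilon}\qquad\text{for complex }\xi\text{ with }|\xi-\xi_0|\le\rho.$$

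For large $n$ we have $dp_1/d\xi\ge\frac12$ on $[0,1]$. By (18), $|\tilde x|\le2\varepsilon$ on $[\xi_0-\rho,\xi_0-\rho/2]$, and $|1-\tilde x|\le2\varepsilon$ on $[\xi_0+\rho/2,\xi_0+\rho]$. In the upper half of the disc, both segments have the same harmonic measure $\vartheta>0$ at $\xi_*=\xi_0+\mathrm i\rho/2$, and $\vartheta$ is an absolute constant. The two-constants theorem gives

$$1\le|\tilde x(\xi_*)|+|1-\tilde x(\xi_*)|\le C\varepsilon^\vartheta e^{Cn\varepsilon}.$$

This fails for $\varepsilon=\kappa\log n/n$ if $\kappa>0$ is small and $n$ is large. □

The second bound shows that the exponent $1/d$ is not caused by the choice of Gaussians. Since a linear space could be tailored to a single problem, we consider the translates

$$a_s(p)=a_0(p-s),\qquad a_0(p)=d-\tfrac12-\sum_{i=1}^d\cos(2\pi p_i),\qquad s\in P.$$

For this family, the residual estimate (16) holds with a constant independent of $s$. Indeed, we can apply Theorem 3.2 once on the cube $[-1,1]^d$ and translate the resulting maps.

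**Theorem 5.2** *For every $K$-dimensional space $\mathcal V$ of continuous functions on $P$ there is $s\in P$ with the following property. For problem (3) with $a=a_s$, every $\tilde z\in\mathcal V^3$ satisfies $\operatorname{res}(\tilde z)\ge K^{-1/d}/C$, where $C$ depends only on $d$.*

*Proof* Let $\chi$ be the indicator function of $\{a_0<0\}$ on the unit torus. This set is a convex domain inside $|p|<\frac16$. It is an interval if $d=1$, and otherwise it has a smooth boundary of positive curvature. The classical estimate for such domains [12] gives

$$|\hat\chi(k)|^2\le C\|k\|^{-d-1}\qquad(k\in\mathbb Z^d\setminus\{0\}).$$

Since zero is a regular value of $a_0$, (18) shows that a small residual $\operatorname{res}(\tilde z)\le\varepsilon$ implies

$$\|\tilde x-\chi(\cdot-s)\|_{L^2(P)}^2\le C\varepsilon.\tag{19}$$

Let $w_k$ be the squared $L^2$-norm of the orthogonal projection of $e^{2\pi\mathrm ik\cdot p}$ onto the complexification of $\mathcal V$. Then $0\le w_k\le1$ and $\sum_kw_k=K$. By Parseval's identity,

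$$M:=\int_P\operatorname{dist}_{L^2}(\chi(\cdot-s),\mathcal V)^2\,ds=\sum_k(1-w_k)|\hat\chi(k)|^2.$$

Shifting $\chi$ by a small $t>0$ in the first coordinate changes it on a set of measure at least $t/C$. Hence

$$\frac tC\le\sum_k|\hat\chi(k)|^2\,|e^{2\pi\mathrm ik_1t}-1|^2\le4M+Ct^2\sum_{k\ne0}w_k\|k\|^{1-d}\le4M+Ct^2K^{1/d}.$$

The last inequality follows by splitting the sum at $\|k\|=K^{1/d}$. Taking $t$ to be a sufficiently small multiple of $K^{-1/d}$ gives $M\ge K^{-1/d}/C$. For some $s$ the squared distance is at least $M$, and (19) proves the assertion. □

## 6 Conclusion and Outlook

For analytic problems on a parameter cube, we have characterized when the Gaussian ansatz of [7] can drive the KKT residual uniformly to zero with bounded approximations. It can do so exactly when bounded continuous functions can. In that case the rate $K^{-1/d}\log^2K$ is attainable, regardless of degeneracy, nonuniqueness and jumps, and it is sharp up to one logarithm. The upper bound uses only that $F$ is definable and Lipschitz on compact boxes. It therefore applies to any parametric equation with these properties, including the Fischer–Burmeister reformulation of an analytic complementarity problem.

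Several questions remain. We do not know whether the second logarithm is needed, and our constants are not explicit. The results concern the best weights and global minimizers, and they do not show that a local least-squares solver finds them. Finally, Theorem 5.2 restricts only linear spaces chosen in advance, so it leaves room for faster rates with adaptive centers or neural networks.
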